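\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bT}{\mathbb{T}}

\title[The gain from stopping strategies]{On the Gain from Stopping Strategies in Zero-sum Stopping Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
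\begin{abstract}
In a zero-sum stopping game with dates $0,\dotso,T$ that lasts until both players have stopped, let $\underline A$ be what the maximizer can guarantee with stopping times. Let $\underline B$ be what she can guarantee with the Type I stopping strategies of Bayraktar and Zhou, which react to the opponent. Suppose that the payoff is a sum of nonnegative running profits, each depending on the minimizer only through his current state. We show that $\underline B\leq2\underline A$ for every filtration and horizon. If the minimizer has $k$ interchangeable stopping times and the maximizer has $m$ stopping times, the best constant is $k+1$. It drops to $\min(k,m)+1$ for conditionally atomless filtrations, such as a sampled Brownian one. For these filtrations the best constant is $\lfloor e\,k!\rfloor$ if the minimizer's stops need not be interchangeable and $m\geq k$. It is $(1+\frac1{T-1})^{T-1}<e$ if $k=m=1$, $T\geq2$ and the minimizer also pays a nonnegative lump sum when he stops. For general filtrations the last two settings admit no constant.
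\end{abstract}
\maketitle

\section{Introduction}
Fix a filtered probability space $(\Omega,\F,P,\mathbb F=(\F_n)_{n=0,\dotso,T})$ and let $\T$ be its set of stopping times. A minimizer (he) stops at $s$, a maximizer (she) stops at $t$, and he pays her a bounded $\F_{s\vee t}$-measurable amount $U(s,t)$. Bayraktar and Zhou \cite{BZ} attach three lower values to this game. The first two are
\begin{equation}\label{AB}
\underline A:=\sup_{\tau\in\T}\inf_{\rho\in\T}\E[U(\rho,\tau)]\quad\text{and}\quad\underline B:=\sup_{\Tau\in\bT^i}\inf_{\rho\in\T}\E[U(\rho,\Tau(\rho))].
\end{equation}
Here $\bT^i$ consists of the stopping strategies of Type I, the maps $\Tau:\T\to\T$ such that for all $\sigma_1,\sigma_2\in\T$, at almost every $\omega$,
\begin{equation}\label{typeI}
\Tau(\sigma_1)=\Tau(\sigma_2)\leq\sigma_1\wedge\sigma_2\quad\text{or}\quad\Tau(\sigma_1)\wedge\Tau(\sigma_2)>\sigma_1\wedge\sigma_2.
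\end{equation}
Such a strategy can react to the minimizer's stop from the next date on. The third value, $\underline C$, uses the strategies of Type II, which can react at once. Their class $\bT^{ii}$ is defined by \eqref{typeI} with $<$ and $\geq$ in place of $\leq$ and $>$. Thus $\underline A\leq\underline B\leq\underline C$.

The main theorem of \cite{BZ} says that $\underline B$ equals $\inf_{\Rho\in\bT^{ii}}\sup_{\tau\in\T}\E[U(\Rho(\tau),\tau)]$, and computes it through a Dynkin game. It is also observed there that $\underline A=\underline B$ when $U$ is itself the payoff of a Dynkin game with ordered rewards. We ask what strategies are worth in the other games: \emph{for $U\geq0$, how large can $\underline B/\underline A$ be?}

Some structure is needed. If $U(s,t)=1_{\{t=(s+1)\wedge T\}}$, then $\underline B=1$, while $\underline A\leq1/T$ because $\sum_{s<T}U(s,t)\leq1$. We take the structure from market entry, an application proposed in \cite[Section 3.3]{BZ}. At each date the maximizer earns a profit that depends on who has entered, so her total is
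\begin{equation}\label{entry}
\sum_{n=0}^{T-1}\pi_n(1_{\{s\leq n\}},1_{\{t\leq n\}}),
\end{equation}
where the four processes $\pi(0,0),\dotso,\pi(1,1)$ are nonnegative, bounded and adapted. No order between them is assumed.

\begin{example}\label{ex1}
The payoff $U(s,t)=T-|s-t|$ is of this form, with $\pi_n(x,z)=1_{\{x=z\}}$. Entering one date after the rival guarantees $T-1$. If $\mathbb F$ is trivial and $T$ is odd, then $\underline A=(T-1)/2$.
\end{example}

\begin{example}\label{ex2}
So is the payoff $U(s,t)=1_{\{s\neq t\}}$ with $T=1$, taken from \cite{BZ}. Here $\underline C=1$ and $\underline A=0$.
\end{example}

Strategies of Type II can therefore be infinitely better than stopping times. For Type I, Example \ref{ex1} turns out to be the worst case. For every payoff \eqref{entry}, every filtration and every horizon,
\begin{equation}\label{two}
\underline B\leq2\underline A.
\end{equation}
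In words, a firm can announce its entry rule, ignore its rival, and still secure half of what it could secure by watching him. The obvious attempt at \eqref{two} is to toss a coin between $\tau=0$ and $\tau=T$. This fails because the minimizer sees the coin, and in Example \ref{ex1} it guarantees nothing.

We obtain \eqref{two} from a result in which the minimizer has $k$ stopping times (say, $k$ rivals) and the maximizer has $m$. The constant then depends on whether the filtration is conditionally atomless, meaning that each date brings some new continuous randomness. The best constants $c$ for which $\underline B\leq c\,\underline A$ at all horizons are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|c|c}
nonnegative running profits, and & any $\mathbb F$ & cond.\ atomless $\mathbb F$\\ \hline
$k$ interchangeable rivals & $k+1$ & $\min(k,m)+1$\\
$k$ distinct rivals, $m\geq k\geq2$ & none & $\lfloor e\,k!\rfloor$\\
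a lump sum when the rival stops, $k=m=1$ & none & $e$
\end{tabular}
\end{center}
In particular, in a sampled Brownian filtration a single stopping time secures half of $\underline B$ against any number of interchangeable rivals.

The game of \cite{BZ} has been extended to continuous time in \cite{BZc} and to non-zero-sum payoffs in \cite{Zhou}, and commitment in Dynkin games is studied in \cite{ZZ}. In economics, the contrast between precommitted and reactive entry goes back to \cite{Reinganum} and \cite{FT}; see \cite{Steg} for general profit streams. These works construct or characterize values and equilibria. We know of no earlier bound on $\underline B/\underline A$ beyond the Dynkin case. Our inequalities resemble the prophet inequality \cite{KS,HK}, but the extra information concerns the opponent and not the future, and no independence is required. The nearest result in spirit is the factor $2$ between static and adaptive solutions of two-stage linear problems with symmetric uncertainty \cite{BG}.

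The proofs are backward inductions on the amount that the maximizer still has to collect. Using a promised value as a state variable is a standard idea \cite{SS}, which also appears in \cite{ZZ}. The work lies in finding families of promises that reproduce themselves.

Section 2 states the results, and Section 3 gives the examples that show sharpness. Sections 4 and 5 prove the inequalities. Section 6 carries \eqref{two} over to continuous time, where it holds for Type II as well.

\section{The setup and the main results}
Write $\E_n$ for $\E[\cdot|\F_n]$ and $\T_n$ for the stopping times with values in $\{n,\dotso,T\}$. Relations between random variables hold almost surely.

\begin{definition}
$\mathbb F$ is \emph{conditionally atomless} if for each $n<T$ there is an $\F_{n+1}$-measurable random variable that is uniform on $[0,1]$ and independent of $\F_n$.
\end{definition}

This is not a private randomizing device. Both players observe these variables, and the payoff may depend on them in any way. Conditionally atomless filtrations are used for multiplayer stopping games in \cite{SST}.

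Let $k,m\geq1$. For $\rho\in\T^k$ and $\tau\in\T^m$ put
$$\xi_n:=\{i:\rho_i\leq n\}\quad\text{and}\quad\zeta_n:=\{(j,\tau_j):\tau_j\leq n\}.$$
So $\xi_n$ lists the stops that the minimizer has used, and $\zeta_n$ lists the maximizer's stops with their dates.

\begin{definition}
A \emph{running payoff} is
$$\Pi(\rho,\tau)=\sum_{n=0}^{T-1}\pi_n(\xi_n,\zeta_n),$$
where each $\pi_n(x,z)$ is nonnegative, bounded and $\F_n$-measurable. It is \emph{symmetric} if $\pi_n(x,z)$ depends on $x$ only through its cardinality $|x|$.
\end{definition}

A map $\Tau:\T^k\to\T^m$ is of \emph{Type I} if for all $\rho,\rho'\in\T^k$ and all $n\geq0$,
\begin{equation}\label{local}
\Tau(\rho)\wedge(n+1)=\Tau(\rho')\wedge(n+1)\quad\text{on }\{\rho\wedge n=\rho'\wedge n\},
\end{equation}
with minima taken coordinatewise. Define $\underline A$ and $\underline B$ as in \eqref{AB}, with $\Pi$ in place of $U$.

\begin{remark}\label{same}
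For $k=m=1$ these are the values \eqref{AB} of $U(s,t):=\E_{s\vee t}[\Pi(s,t)]$. Indeed, \eqref{local} implies \eqref{typeI}, and the optimal strategy $\Tau^{**}$ of \cite[Theorem 2.1]{BZ} satisfies \eqref{local}. Every running payoff with $k=1$ is symmetric, so \eqref{two} is a case of part (i) below.
\end{remark}

\begin{theorem}\label{t1}
Let $\Pi$ be a running payoff.
\begin{itemize}
\item[(i)] If $\Pi$ is symmetric, then $\underline B\leq(k+1)\underline A$.
\item[(ii)] If $\Pi$ is symmetric and $\mathbb F$ is conditionally atomless, then $\underline B\leq(\min(k,m)+1)\underline A$.
\item[(iii)] If $\mathbb F$ is conditionally atomless, then $\underline B\leq\lfloor e\,k!\rfloor\,\underline A$.
\end{itemize}
Among constants independent of $T$, those in (i) and (ii) are best possible for all $k,m$, and the one in (iii) is best possible when $m\geq k$. For $k\geq2$, no constant works in (iii) if the assumption on $\mathbb F$ is dropped.
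\end{theorem}

We have not determined the best constant in (iii) when $m<k$.

A running payoff may include payments made when the maximizer stops. The second result, for $k=m=1$, also allows a payment when the minimizer stops.

\begin{theorem}\label{t2}
Let $T\geq2$, let $\mathbb F$ be conditionally atomless, and let $U(s,t)\geq0$ be bounded and $\F_{s\vee t}$-measurable. Suppose that
\begin{equation}\label{M}
U(s,t)=h_s+R(s,t)\quad\text{for }s<t,
\end{equation}
where $h\geq0$ is adapted and $R(s,t)\geq0$ is nonincreasing in $s$. Then
$$\underline B\leq\Big(1+\frac1{T-1}\Big)^{T-1}\underline A\leq e\,\underline A.$$
The first constant is best possible for each such $T$ and $\mathbb F$. No constant works for the trivial filtration.
\end{theorem}

\begin{remark}\label{lump}
Condition \eqref{M} holds for $U(s,t)=\E_{s\vee t}[\Pi(s,t)]+\lambda_s(\zeta_s)$, where $\Pi$ is a running payoff and the lump sums $\lambda_s(z)\geq0$ are bounded and $\F_s$-measurable. Take
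$$h_s=\lambda_s(\emptyset)+\sum_{n<s}\pi_n(\emptyset,\emptyset)\quad\text{and}\quad R(s,t)=\E_t\Big[\sum_{n=s}^{T-1}\pi_n(\{1\},\zeta_n)\Big].$$
The extremal payoff in Section \ref{s34} is of this form.
\end{remark}

\section{Examples}
The examples in this section establish all the claims of sharpness and of failure in the two theorems.

\subsection{Matching the number of stops}\label{s31}
Let $l=\min(k,m)$ and $\pi_n(x,z)=1_{\{|x|\wedge l=|z|\wedge l\}}$, in any filtration. By copying $|\xi|\wedge l$ with a delay of one date, the maximizer misses at most $l$ payments. So $\underline B\geq T-l$.

Now fix $\tau$. For $j=0,\dotso,l$, let the minimizer use $j$ stops at date $0$ and the others at $T$. These $l+1$ payoffs add up to $T$, so $\underline A\leq T/(l+1)$. Letting $T\to\infty$ shows that Theorem \ref{t1}(ii) is sharp.

\subsection{Matching the set of stops}\label{s32}
Let $m\geq k$, put $S_n=\{j\leq k:\tau_j\leq n\}$, and let the profit at date $n$ be $1_{\{\xi_n=S_n\}}$. The filtration is again arbitrary. Copying gives $\underline B\geq T-k$.

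Fix $\tau$. To each list $(i_1,\dotso,i_l)$ of distinct indices, $0\leq l\leq k$, we attach a reply $\rho$. With $x_j=\{i_1,\dotso,i_j\}$, set
$$\rho_{i_1}=0,\qquad\rho_{i_{j+1}}=\inf\{n\geq\rho_{i_j}:S_n=x_j\}\wedge T\quad(1\leq j<l),$$
and set the unlisted coordinates equal to $T$. This reply pays at a date $n<T$ only if $S_n=x_l$ and $S$ has visited $x_1,\dotso,x_{l-1}$. Since $S$ is nondecreasing, at most one list pays at a given $(n,\omega)$. There are $\sum_{l=0}^kk!/(k-l)!=\lfloor e\,k!\rfloor$ lists, so $\underline A\leq T/\lfloor e\,k!\rfloor$. Hence Theorem \ref{t1}(iii) is sharp.

\subsection{The trivial filtration}\label{s33}
In this subsection $\mathbb F$ is trivial, and only the maximizer's first stop $\tau_1$ affects the payoff.

Let $T=k+1$. At each date $n<\tau_1$ she receives $1_{\{|\xi_n|\leq n\}}$. If $1\leq\tau_1\leq k$, she also receives $(k+2-n)1_{\{|\xi_n|\geq n\}}$ at the date $n=\tau_1$. Let her stop at the first $n\geq1$ with $|\xi_{n-1}|\geq n$, and at $T$ if there is none. She collects $(n-1)+(k+2-n)$ in the first case and $k+1$ in the second, so $\underline B\geq k+1$. The constant time $\tau_1=0$ earns nothing. A constant time $\tau_1=t\geq1$ earns $1$ if the minimizer uses $t-1$ stops at date $0$ and the others at $T$. So $\underline A\leq1$, and Theorem \ref{t1}(i) is sharp for every $m$.

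Next let $k\geq2$ and $T=2$. She receives $1$ at date $0$ if $\rho_1\wedge\rho_2>0$. At date $1$ she receives $1_{\{\rho_1\leq1\}}$ if $\tau_1\leq1$, and $1_{\{\rho_2\leq1\}}$ otherwise. Stopping at date $1$ if $\rho_1=0$, and at date $2$ if not, guarantees $1$. Every constant $\tau_1$ earns $0$ against $(\rho_1,\rho_2)=(2,0)$ or against $(0,2)$. Thus $\underline B\geq1$ and $\underline A=0$.

\subsection{A lump sum}\label{s34}
Let $N=T-1\geq1$ and
$$U(s,t)=\frac sN1_{\{s<t\}}+\frac{T-t}N1_{\{s\leq t\}}+1_{\{s=t=T\}}.$$
The middle term is a running payoff and the other two are lump sums as in Remark \ref{lump}. The strategy $\Tau(\rho)=(\rho+1)\wedge T$ shows that $\underline B\geq1$. For the trivial filtration $\underline A=0$, since $U(0,T)=0$ and $U(T,t)=0$ for $t<T$.

For a general filtration we use an equalizing distribution, as in classical games of timing \cite{Karlin}. Define probabilities $\mu_0,\dotso,\mu_N$ by $\mu_0+\dots+\mu_s=(1+1/N)^{s-N}$. Given $\tau$, let $\rho^s=s$ on $\{\tau>s\}$ and $\rho^s=T$ elsewhere. Then
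$$\sum_{s=0}^N\mu_sU(\rho^s,\tau)=K(\tau),\quad\text{where}\quad K(t):=\sum_{s<t}\mu_s\frac{s+T-t}N.$$
We have $K(0)=0$, $K(1)=\mu_0$, and $K(t+1)-K(t)=\mu_t-\frac1N\sum_{s<t}\mu_s=0$ for $1\leq t\leq N$. Therefore $\underline A\leq\mu_0=(1+1/N)^{-N}$.

\section{Proof of Theorem \ref{t1}}
If $\Pi$ is treated as symmetric, we replace $\xi_n$ by $|\xi_n|$ and let $\X=\{0,\dotso,k\}$. Otherwise $\X$ is the family of subsets of $\{1,\dotso,k\}$, ordered by inclusion. Write $o$ for the least element of $\X$, and set $\xi_{-1}=o$ and $\zeta_{-1}=\emptyset$. Every adapted nondecreasing $\X$-valued process $(\xi_n)_{n<T}$ comes from some $\rho$, which we take with $\rho_1\leq\dots\leq\rho_k$ in the symmetric case.

Let $\Z_n(z)$ be the set of possible values of $\zeta_n$ when $\zeta_{n-1}=z$. It contains $z$, and its other elements have larger cardinality. A \emph{plan at $n$} is an adapted sequence $\zeta=(\zeta_i)_{n\leq i<T}$ of such values, with $\zeta_i\in\Z_i(\zeta_{i-1})$ for $i>n$. It \emph{continues $z$} if $\zeta_n\in\Z_n(z)$. Plans at $0$ correspond to elements of $\T^m$. Define backwards, from $J_T^\zeta=V_T=0$,
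\begin{align*}
J^\zeta_n(x)&:=\min_{y\geq x}\big\{\pi_n(y,\zeta_n)+\E_n[J^\zeta_{n+1}(y)]\big\},\\
Q_n(x,z)&:=\min_{y\geq x}\big\{\pi_n(y,z)+\E_n[V_{n+1}(y,z)]\big\},\\
V_n(x,z)&:=\max_{z'\in\Z_n(z)}Q_n(x,z').
\end{align*}
All three are nonnegative, bounded and nondecreasing in $x$.

Plans at $n$ can be pasted along a finite $\F_n$-measurable partition, and $J_n$ is then pasted in the same way. When constructing a plan at $n$, we may therefore treat any $\F_n$-measurable object with finitely many values as deterministic.

\begin{lemma}\label{l1}
We have $\underline B\leq\E[V_0(o,\emptyset)]$, and $\underline A\geq\E[J_0^\zeta(o)]$ for every plan $\zeta$ at $0$.
\end{lemma}
\begin{proof}
Given $\Tau$ of Type I, we build a reply recursively. Once $\xi_0,\dotso,\xi_{n-1}$ are chosen, $\rho\wedge n$ is determined. By \eqref{local}, so is the $\F_n$-measurable variable $\zeta_n$ belonging to $\Tau(\rho)$. Let $\xi_n$ attain the minimum in $Q_n(\xi_{n-1},\zeta_n)$. Then $\sum_{i<n}\pi_i(\xi_i,\zeta_i)+V_n(\xi_{n-1},\zeta_{n-1})$ is a supermartingale, which gives the first claim. For a fixed plan and any $\rho$, the process $\sum_{i<n}\pi_i(\xi_i,\zeta_i)+J_n^\zeta(\xi_{n-1})$ is a submartingale, which gives the second.
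\end{proof}

The next lemma is a known conditional form of Lyapunov's convexity theorem; see \cite{DE}. We include a proof by the method of \cite{Lind}.

\begin{lemma}\label{l2}
Let $\mathbb F$ be conditionally atomless. Let $Y_1,\dotso,Y_d$ be bounded $\F_{n+1}$-measurable vectors in $\mathbb R^l$, and let $p_1,\dotso,p_d\geq0$ be $\F_{n+1}$-measurable weights with sum $1$. Then some $\F_{n+1}$-measurable partition $(D_i)$ of $\Omega$ satisfies $\sum_i\E_n[1_{D_i}Y_i]=\sum_i\E_n[p_iY_i]$.
\end{lemma}
\begin{proof}
The weights $(\phi_i)$ with $\sum_i\E_n[\phi_iY_i]=\sum_i\E_n[p_iY_i]$ form a nonempty, convex, weak$^*$ compact subset of $L^\infty(\F_{n+1})^d$. Take an extreme point $\phi$. If it is not $\{0,1\}$-valued, then $D=\{\phi_i\wedge\phi_j\geq\epsilon\}$ has positive probability for some $i\neq j$ and $\epsilon>0$.

Let $\eta$ be $\F_{n+1}$-measurable, uniform and independent of $\F_n$. The map $v\mapsto P(D\cap\{\eta\leq v\}|\F_n)$ has a $1$-Lipschitz version. Cutting at $\F_n$-measurable levels of $\eta$, we can thus split $D$ into sets $G_0,\dotso,G_l$ of equal conditional probability. Choose an $\F_n$-measurable unit vector $(c_0,\dotso,c_l)$ with $\sum_rc_r\E_n[1_{G_r}(Y_i-Y_j)]=0$. Then $\psi=\epsilon\sum_rc_r1_{G_r}$ is not zero, and replacing $(\phi_i,\phi_j)$ by $(\phi_i\pm\psi,\phi_j\mp\psi)$ keeps us in the set. This contradicts extremality.
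\end{proof}

Suppose that $\mathbb F$ is conditionally atomless and that $\zeta^1,\dotso,\zeta^d$ are plans at $n+1$ continuing $z$. Applying the lemma to $Y_i=(J^{\zeta^i}_{n+1}(x))_{x\in\X}$ and pasting, we get a plan $\zeta$ continuing $z$ with
$$\E_n[J^\zeta_{n+1}(x)]=\sum_i\E_n[p_iJ_{n+1}^{\zeta^i}(x)]\quad\text{for all }x\in\X.$$
We call it a \emph{mixture} of the $\zeta^i$ with weights $p_i$.

\subsection{Counting the minimizer's stops}
Let $\kappa(x)$ be the number of sequences $x=x_0<x_1<\dots<x_l$ in $\X$, with $l\geq0$, in which each step uses exactly one more stop. Then $\kappa(o)=k+1$ in the symmetric case, and $\kappa(o)=\lfloor e\,k!\rfloor$ otherwise. If $Y$ is a set of pairwise incomparable elements, all strictly above $x$, then
\begin{equation}\label{anti}
\sum_{y\in Y}\kappa(y)\leq\kappa(x)-1.
\end{equation}
To see this, prefix each sequence starting at $y$ with a fixed sequence from $x$ to $y$. The resulting sequences have $l\geq1$, and they are distinct because a sequence meets $Y$ at most once.

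In the next lemma the maximizer plays optimally against an imaginary opponent in state $x$. She still has to collect $r$ if the real opponent is at $x$, and $q$ if he is above $x$. The imaginary opponent moves up once $r$ has been collected.

\begin{lemma}\label{l3}
Assume that $\X=\{0,\dotso,k\}$ or that $\mathbb F$ is conditionally atomless. Let $0\leq r\leq q$ be $\F_n$-measurable, with
$$r+(\kappa(x)-1)q\leq V_n(x,z).$$
Then some plan $\zeta$ at $n$ continuing $z$ satisfies $J^\zeta_n(x)\geq r$, and $J_n^\zeta(y)\geq q$ for all $y>x$.
\end{lemma}
\begin{proof}
For $n=T$ we have $r=0$, and $q=0$ unless $x$ is the top element, so the empty plan works. Let $n<T$ and assume the lemma at $n+1$. Choose $z'\in\Z_n(z)$ with $Q_n(x,z')=V_n(x,z)$, and write $\pi(y)=\pi_n(y,z')$ and $u(y)=\E_n[V_{n+1}(y,z')]$. With $K=\kappa(x)-1$,
\begin{equation}\label{budget}
\pi(y)+u(y)\geq r+Kq\quad\text{for all }y\geq x.
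\end{equation}
Put $\phi(x)=r$, and $\phi(y)=q$ for $y>x$. We take $\zeta_n=z'$. Since $\phi$ is nondecreasing, it suffices to continue $z'$ in such a way that
\begin{equation}\label{goal}
\pi(w)+\E_n[J^\zeta_{n+1}(w)]\geq\phi(w)\quad\text{for all }w\geq x.
\end{equation}

Let $Y$ be the set of minimal elements of $\{y\geq x:\pi(y)<\phi(y)\}$. If $Y$ is empty, any continuation works. Otherwise, for $y\in Y$ set
$$r_y=\phi(y)-\pi(y)\in(0,q]\quad\text{and}\quad c_y=r_y+(\kappa(y)-1)q.$$
We claim that $u>0$ on $Y$ and that
\begin{equation}\label{weights}
\sum_{y\in Y}\frac{c_y}{u(y)}\leq1.
\end{equation}
If $Y=\{x\}$, this is \eqref{budget}. If not, $Y$ is as in \eqref{anti}, so $1\leq\kappa(y)\leq K$ on $Y$. By \eqref{budget}, $u(y)\geq Kq-\pi(y)>0$, and
$$\frac{c_y}{u(y)}\leq\frac{\kappa(y)q-\pi(y)}{Kq-\pi(y)}\leq\frac{\kappa(y)}K.$$
Now \eqref{weights} follows from \eqref{anti}.

For $y\in Y$, apply the lemma at $(n+1,y,z')$ to the pair $(r_y,q)$ multiplied by $V_{n+1}(y,z')/c_y$. This gives a plan $\zeta^y$ with
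$$\E_n[J_{n+1}^{\zeta^y}(y)]\geq r_y\frac{u(y)}{c_y}\quad\text{and}\quad\E_n[J_{n+1}^{\zeta^y}(w)]\geq q\frac{u(y)}{c_y}\quad\text{for }w>y.$$
Continue $z'$ by a mixture of the $\zeta^y$ with $\F_n$-measurable weights $p_y\geq c_y/u(y)$. When $\X=\{0,\dotso,k\}$, the set $Y$ is a singleton and Lemma \ref{l2} is not needed.

Inequality \eqref{goal} is clear if $\pi(w)\geq\phi(w)$. Otherwise $w\geq y$ for some $y\in Y$. Then $\E_n[J^\zeta_{n+1}(w)]$ is at least $r_y$ if $w=y$, and at least $q$ if $w>y$. In both cases \eqref{goal} holds.
\end{proof}

\subsection{Counting the maximizer's stops}
Now the promise is a function of the value, and its shape depends on the number $d$ of stops that the maximizer has left. For $b,v\geq0$ let
$$\Lambda_{d,b}(v):=\Big(v\wedge b-\frac d{d+1}\,b\Big)^+.$$
This function of $v$ is nondecreasing and $1$-Lipschitz, is at most $v$, and equals $b/(d+1)$ for $v\geq b$.

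\begin{lemma}\label{l4}
Let $\X=\{0,\dotso,k\}$ and let $\mathbb F$ be conditionally atomless. Let $n<T$, let $z$ be a possible value of $\zeta_n$, and put $d=m-|z|$. For every $\F_n$-measurable $b\geq0$ there is a plan $\zeta$ at $n$ with $\zeta_n=z$ and
$$J_n^\zeta(x)\geq\Lambda_{d,b}(Q_n(x,z))\quad\text{for all }x\in\X.$$
\end{lemma}
\begin{proof}
For $n=T-1$ we have $J_n^\zeta(x)=Q_n(x,z)$. Let $n<T-1$ and assume the lemma at $n+1$. Write $V(x)=V_{n+1}(x,z)$, $Q(x)=Q_{n+1}(x,z)$ and $u(x)=\E_n[V(x)]$. Note that $Q\leq V$.

\emph{Step 1: there is an $\F_{n+1}$-measurable $b'\geq0$ with}
\begin{equation}\label{step1}
\E_n[\Lambda_{d,b'}(V(x))]\geq\Lambda_{d,b}(u(x))\quad\text{for all }x.
\end{equation}
Set $V(-1)=u(-1)=0$. Choose $\F_n$-measurable $i\in\X$ and $\theta\in[0,1]$ with $b\wedge u(k)=\theta u(i)+(1-\theta)u(i-1)$, and let $b'=\theta V(i)+(1-\theta)V(i-1)$. Then $V(x)\wedge b'$ equals $V(x)$ for $x<i$ and equals $b'$ for $x\geq i$. Hence $\E_n[V(x)\wedge b']=u(x)\wedge b$. Since $\E_n[b']\leq b$, Jensen's inequality gives \eqref{step1}.

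\emph{Step 2: there are plans $\zeta',\zeta''$ at $n+1$ continuing $z$, and an $\F_{n+1}$-measurable $p\in[0,1]$, with}
\begin{equation}\label{step2}
pJ_{n+1}^{\zeta'}(x)+(1-p)J_{n+1}^{\zeta''}(x)\geq\Lambda_{d,b'}(V(x))\quad\text{for all }x.
\end{equation}
On the event that $\Lambda_{d,b'}(V(x))=\Lambda_{d,b'}(Q(x))$ for all $x$, let both plans be the one that the induction hypothesis provides for $(z,b')$.

Off this event we have $d\geq1$ and $b'>0$. Let $y$ be the least state with $\Lambda_{d,b'}(V(y))>\Lambda_{d,b'}(Q(y))$, and put
$$a=\frac d{d+1}\,b'\quad\text{and}\quad\ell=Q(y)\vee a.$$
Then $0<a\leq\ell<b'$ and $V(y)>\ell$. So $V(y)=Q_{n+1}(y,z')$ for some $z'\in\Z_{n+1}(z)$ other than $z$, and $m-|z'|\leq d-1$. Let $\zeta'$ and $\zeta''$ be the plans that the induction hypothesis provides for $(z',\ell)$ and $(z,\ell)$, and let
$$p=\frac{d(b'-\ell)}\ell,\quad\text{so that}\quad1-p=\frac{(d+1)(\ell-a)}\ell.$$
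For $x\geq y$ we have $Q_{n+1}(x,z')>\ell$, and thus $J^{\zeta'}_{n+1}(x)\geq\ell/d$. This gives
\begin{equation}\label{first}
pJ_{n+1}^{\zeta'}(x)\geq(b'-\ell)1_{\{x\geq y\}}.
\end{equation}
For $v\leq\ell$ we have $(1-p)(v-\frac d{d+1}\ell)=\ell-a-(1-p)(\ell-v)\geq v-a$. This gives
\begin{equation}\label{second}
(1-p)J_{n+1}^{\zeta''}(x)\geq(1-p)\Lambda_{d,\ell}(Q(x))\geq(Q(x)\wedge\ell-a)^+.
\end{equation}
If $x<y$, then $Q(x)\leq\ell$, so the right side of \eqref{second} is $\Lambda_{d,b'}(Q(x))=\Lambda_{d,b'}(V(x))$. If $x\geq y$, it is $\ell-a$, and adding \eqref{first} yields $b'-a$, the maximum of $\Lambda_{d,b'}$. This proves \eqref{step2}.

\emph{Step 3.} Take $\zeta_n=z$ and continue with a mixture of $\zeta'$ and $\zeta''$ with weights $p$ and $1-p$. By \eqref{step1} and \eqref{step2}, $\E_n[J^\zeta_{n+1}(w)]\geq\Lambda_{d,b}(u(w))$ for all $w$. Since $\pi_n\geq0$ and $\Lambda_{d,b}$ is nondecreasing and $1$-Lipschitz,
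\[
J_n^\zeta(x)\geq\min_{w\geq x}\Lambda_{d,b}\big(\pi_n(w,z)+u(w)\big)=\Lambda_{d,b}(Q_n(x,z)).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Write $v=V_0(o,\emptyset)$. Lemma \ref{l3} with $r=q=v/\kappa(o)$ gives a plan with $J_0^\zeta(o)\geq v/\kappa(o)$. Together with Lemma \ref{l1}, this proves (i) and (iii). For (ii), choose $z$ with $Q_0(o,z)=v$ and apply Lemma \ref{l4} with $b=v$. The resulting plan has $J_0^\zeta(o)\geq v/(m+1)$. So $\underline B\leq(m+1)\underline A$, which we combine with (i). The remaining claims were shown in Sections \ref{s31}--\ref{s33}.
\end{proof}

\section{Proof of Theorem \ref{t2}}
For $\tau\in\T_n$ let $J_n(\tau):=\essinf_{\rho\in\T_n}\E_n[U(\rho,\tau)]\geq0$. As before, $J_n$ respects pasting along $\F_n$-measurable partitions. For $\tau\in\T_{n+1}$,
\begin{equation}\label{Jrec}
J_n(\tau)\geq\E_n[U(n,\tau)]\wedge\E_n[J_{n+1}(\tau)].
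\end{equation}
For $n<T$ let $H_n:=\esssup_{\tau\in\T_{n+1}}\E_n[R(n,\tau)]$, and let $\sigma_n\in\T_{n+1}$ attain it. Since $R(n,\sigma_{n+1})\geq R(n+1,\sigma_{n+1})$, the process $H$ is a nonnegative supermartingale. Define $V_T:=U(T,T)$ and
$$Q_n:=(h_n+H_n)\wedge\E_n[V_{n+1}],\qquad V_n:=J_n(n)\vee Q_n.$$
Then $V$ is the value process of the Dynkin game with lower reward $J_n(n)$ and upper reward $J_n(n)\vee\esssup_{\tau\in\T_{n+1}}\E_n[U(n,\tau)]$. By \cite[Theorem 2.1]{BZ}, the value of that game is $\underline B$, that is,
\begin{equation}\label{BV}
\underline B=\E[V_0].
\end{equation}

Let $\gamma_0:=1$ and $\gamma_j(\alpha):=(1+\alpha/j)^{-j}$ for $j\geq1$. These functions are convex and nonincreasing on $[0,1]$. Moreover,
\begin{equation}\label{amgm}
\frac{\gamma_{j-1}(\beta)}{1+\alpha-\beta}\geq\gamma_j(\alpha)\quad\text{for }0\leq\beta\leq\alpha\leq1.
\end{equation}
This is clear for $j=1$. For $j\geq2$ it is the inequality of arithmetic and geometric means, applied to $1+\alpha-\beta$ and $j-1$ copies of $1+\beta/(j-1)$. Below we set $0/0=0$.

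\begin{lemma}\label{l5}
Let $n<T$ and $j=T-1-n$. Let $b$ be $\F_n$-measurable with $0\leq b\leq Q_n$, and put $\alpha=(H_n\wedge b)/b$. Then some $\tau\in\T_{n+1}$ satisfies
\begin{equation}\label{pair}
\E_n[J_{n+1}(\tau)]\geq b\gamma_j(\alpha)\quad\text{and}\quad\E_n[R(n,\tau)]\geq b\big(\gamma_j(\alpha)-1+\alpha\big).
\end{equation}
For this $\tau$ we have $J_n(\tau)\geq b\gamma_j(\alpha)$.
\end{lemma}
\begin{proof}
Since $h_n\geq(b-H_n)^+=b(1-\alpha)$, the last claim follows from \eqref{Jrec} and \eqref{pair}. For $n=T-1$, the time $\tau=T$ satisfies \eqref{pair}, because $\E_n[V_T]\geq b$ and $\E_n[R(n,T)]=H_n\geq b\alpha$.

Let $n<T-1$ and assume the lemma at $n+1$. Put $b'=bV_{n+1}/\E_n[V_{n+1}]$, so that $b'\leq V_{n+1}$ and $\E_n[b']=b$. On $\{V_{n+1}=Q_{n+1}\}$, let $\alpha'$ and $\tau'$ be given by the induction hypothesis for $b'$. Elsewhere $V_{n+1}=J_{n+1}(n+1)$, and we take $\alpha'=0$ and $\tau'=n+1$. Since $R$ is nonnegative and nonincreasing in its first argument, in both cases
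$$J_{n+1}(\tau')\geq b'\gamma_{j-1}(\alpha')\quad\text{and}\quad\E_{n+1}[R(n,\tau')]\geq b'\big(\gamma_{j-1}(\alpha')-1+\alpha'\big).$$

Let $\beta=\E_n[b'\alpha']/b$. Then $\beta\leq\alpha$, because
$$\E_n[b'\alpha']\leq\E_n[H_{n+1}\wedge b']\leq H_n\wedge b.$$
Put $p=1/(1+\alpha-\beta)\in(0,1]$. By Jensen's inequality with the conditional density $b'/b$, and then by \eqref{amgm},
$$p\,\E_n[b'\gamma_{j-1}(\alpha')]\geq p\,b\gamma_{j-1}(\beta)\geq b\gamma_j(\alpha).$$
Apply Lemma \ref{l2} to the vectors $(J_{n+1}(\cdot),\E_{n+1}[R(n,\cdot)])$ of $\tau'$ and $\sigma_n$, with weights $p$ and $1-p$. Pasting the two times along the resulting partition gives $\tau\in\T_{n+1}$ with
$$\E_n[J_{n+1}(\tau)]\geq p\,\E_n[J_{n+1}(\tau')]\geq b\gamma_j(\alpha)$$
and
\begin{align*}
\E_n[R(n,\tau)]&=p\,\E_n[R(n,\tau')]+(1-p)H_n\\
&\geq b\gamma_j(\alpha)-pb(1-\beta)+(1-p)b\alpha=b\big(\gamma_j(\alpha)-1+\alpha\big).\qedhere
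\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
On $\{V_0=J_0(0)\}$ take $\tau=0$. Elsewhere $V_0=Q_0$, and we take $\tau$ from Lemma \ref{l5} with $b=Q_0$. Then $J_0(\tau)\geq\gamma_{T-1}(1)V_0$. By \eqref{BV}, $\underline A\geq\E[J_0(\tau)]\geq\gamma_{T-1}(1)\underline B$. The remaining claims were shown in Section \ref{s34}.
\end{proof}

\section{The continuous-time version}
Let $(\F_u)_{0\leq u\leq T}$ be any filtration. Let $\pi(x,z)$, for $x,z\in\{0,1\}$, be progressively measurable processes with values in $[0,K]$, and consider the payoff
$$\Pi(s,t)=\int_0^T\pi_u(1_{\{s\leq u\}},1_{\{t\leq u\}})\,du.$$
Define $\underline A$ and $\underline C$ as in Section 1, with $[0,T]$-valued stopping times. A single date now carries no profit, so the obstruction of Example \ref{ex2} disappears. This agrees with \cite{BZc}, where the two types of strategies are shown to be equivalent for sufficiently regular payoffs.

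\begin{corollary}
For this payoff $\underline C\leq2\underline A$, and the constant is best possible.
\end{corollary}
\begin{proof}
Take a grid of mesh $\delta=T/N$. For grid-valued stopping times, the expected payoff is that of the discrete game with filtration $(\F_{n\delta})$ and profits $\E[\int_{n\delta}^{(n+1)\delta}\pi_u(x,z)\,du\,|\,\F_{n\delta}]$. Its values \eqref{AB} satisfy $\underline B^\delta\leq2\underline A^\delta$, by Theorem \ref{t1}(i) and Remark \ref{same}. Since $\Pi$ is $K$-Lipschitz in each variable, rounding $\rho$ up to the grid shows that $\underline A^\delta\leq\underline A+K\delta$.

Let $\Tau$ be of Type II. For grid-valued $\rho$ put $\Tau^\delta(\rho)=(\delta\lfloor\Tau(\rho)/\delta\rfloor+\delta)\wedge T$, which is a stopping time of the discrete game. Take grid-valued $\sigma_1,\sigma_2$. Where $\Tau(\sigma_1)=\Tau(\sigma_2)<\sigma_1\wedge\sigma_2$, the rounded times are equal and at most $\sigma_1\wedge\sigma_2$. Where $\Tau(\sigma_1)\wedge\Tau(\sigma_2)\geq\sigma_1\wedge\sigma_2$, both rounded times exceed $\sigma_1\wedge\sigma_2$, unless all these times equal $T$. So $\Tau^\delta$ satisfies \eqref{typeI}, and
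$$\underline C\leq\underline B^\delta+K\delta\leq2\underline A+3K\delta.$$
Now let $N\to\infty$. For $\Pi(s,t)=T-|s-t|$ we have $\underline C=T$ and $\underline A=T/2$.
\end{proof}

\end{document}
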